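# A Counterexample to the Bounded Delay Condition for IEEE 802.11 DCF with a Finite Cut-off Phase

Claude

*Autonomous unpublished manuscript*

Abstract — Queueing analyses of the IEEE 802.11 DCF often treat each buffer as a Geo/G/1 queue. They conclude that the mean delay is finite whenever the offered load is below one and the service time has a finite second moment. We show that this conclusion fails for the coupled network, even if the exact service time distribution is used. The model has $n$ identical nodes, Bernoulli arrivals and probabilistic backoff with cut-off phase $K$. For $K=1$ and every $n\ge2$, and for $n=2$ and every finite $K$, we find an interval of retransmission factors with the following property. When the input rate equals the saturation throughput, the network is stable, the offered load is below one and service times have exponential tails, but the mean delay is infinite. At distance $\varepsilon$ below this rate, the Pollaczek-Khinchin formula stays bounded while the true delay grows at least as $\varepsilon^{-1+\delta}$, for any prescribed $\delta>0$. Such examples exist for both the Basic and the RTS/CTS access mechanisms. For $K=\infty$, in contrast, we prove that the second moment condition is necessary and sufficient in every stable network.

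*Keywords: IEEE 802.11 DCF, interacting queues, Pollaczek-Khinchin formula, stability, heavy traffic.*

## I. INTRODUCTION AND OVERVIEW

The nodes of an IEEE 802.11 network share one channel through the distributed coordination function (DCF). The time that a node needs to deliver its head-of-line (HOL) packet depends on which other nodes have packets. The input buffers therefore form a system of interacting queues.

Most analyses remove this interaction. Bianchi [2] did so for saturated nodes by assuming a constant, independent collision probability. Yin, Wong and Lee [1] treat non-saturated traffic by modeling each buffer as a Geo/G/1 queue. From the Pollaczek-Khinchin (P-K) formula, they conclude that a stable network has bounded mean delay if the second moment of service time is finite. The same reasoning is used for buffered Aloha in [3] and for multipacket reception in [4]. With a finite cut-off phase, all moments of service time are finite, so this reasoning says that stability alone guarantees a finite mean delay.

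Much less is known about the coupled system. The experiments in [5] cast doubt on the independence hypotheses for buffered stations. Rigorous studies of backoff protocols, such as [6] and [7], mainly concern their stability. For two symmetric Aloha queues the mean delay is known exactly, and it has a simple pole at the capacity [8].

In probability theory, it is known that a reflected random walk in the quarter plane can be positive recurrent although its interior drift is zero [9]. Its return times may then have only finitely many moments [10]. The Brownian counterpart is studied in [11]. Our examples rest on this phenomenon. We take the use of homogeneous Lyapunov functions from these works, and state-dependent time steps from [12]. Here the walk is modulated by the backoff phases and has arbitrary dimension, so the main task is to control the states with several empty buffers. We know of no earlier example of a stable random access network of identical nodes with light-tailed service times and infinite mean delay.

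One might expect better estimates of the service time to make the method of [1] accurate. We show that even exact knowledge of its distribution does not suffice. Let $\lambda^*$ be the saturation throughput per node. For finite $K$ we define two numbers. The first, $r$, is the service gained by each other node per unit of service that an empty node gives up. The second, $\beta$, compares the net gain with the fluctuations of the queues. Provided that $r>-1$ and $(n-2)r<1$, we prove the following as the input rate approaches $\lambda^*$:

1. If $\beta<0$, the P-K formula has the correct order.
2. If $0<\beta<2$, it underestimates the delay by an unbounded factor.
3. If $1<\beta<2$, the network is stable at $\lambda^*$ itself and the formula is finite there, but the mean delay is infinite.

For $\beta<1$ we also obtain the exact heavy-traffic constant of the mean delay.

We then show that the third case occurs for some retransmission factors whenever $K=1$ or $n=2$. With ten nodes, $K=1$ and the frame durations of [1], it occurs at payload throughputs above $0.81$ under both access mechanisms. The explicit regions in [1] are computed for $K=\infty$, and our examples do not apply to them. For that case we prove that the second moment condition is correct when it is applied to the true service time.

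Section II defines the model and the two parameters. Section III develops the drift estimates. Section IV proves the results on stability and delay, and Section V concludes. The parameters are computed in the appendices.

## II. QUEUING MODEL OF THE COUPLED NETWORK

### A. *Channel and Input Buffers*

Time is measured in mini-slots. Each of $n\ge2$ nodes receives a packet at the end of each mini-slot with probability $\lambda\in(0,1)$, independently, and serves its packets in order.

The channel is a sequence of *slots*. At the start of a slot, each non-empty node in phase $k\in\{0,\dots,K\}$ transmits with probability $q^k$, where $0<q<1$ and $K\ge1$. There are three outcomes.

1. Nobody transmits. The slot is idle and has length $1$.
2. One node transmits. The slot has length $T_S$, the packet departs, and the node moves to phase $0$.
3. Several nodes transmit. The slot has length $T_C$, and each of them moves from its phase $k$ to $\min(k+1,K)$.

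An empty node is assigned phase $0$. If it receives a packet, it stays in phase $0$ when the slot is idle and moves to phase $1$ when the slot is busy. The integers $T_S\ge2$ and $1\le T_C\le T_S$ specify the access mechanism.

These are the access rules of [1], with one simplification: a packet that arrives at an empty node senses the channel for one mini-slot. The inter-frame space after a transmission is included in $T_S$ and $T_C$.

Let $Q_t$ and $k_t$ be the vectors of queue lengths and phases at the start of slot $t$. Then $Z_t=(Q_t,k_t)$ is a Markov chain. The empty state $0$ can be reached from every state, and we restrict the chain to its class. The network is *stable* if this chain is positive recurrent, and then $\pi$ denotes its stationary law. We write $\ell(z)$ for the mean length of a slot that starts in state $z$.

In a stable network, let $X$ be the service time of a packet, counted from when it becomes HOL, and let $T$ be its total delay. Their moments are long-run averages over packets. The offered load $\rho=\lambda E[X]$ is the fraction of time that a buffer is non-empty. The P-K formula, evaluated at the *exact* moments, is

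$$T_{PK}=E[X]+\frac{\lambda\,(E[X^2]-E[X])}{2(1-\rho)}.\tag{1}$$

We examine the following criterion from [1].

**Bounded Delay Condition (BDC):** *A stable network with $\rho<1$ and $E[X^2]<\infty$ is predicted to have $E[T]<\infty$.*

Until Section IV-C we assume $K<\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\lambda$ near $\lambda^*$.

From any state, a non-empty node succeeds within two slots with probability at least $c$. Indeed, all non-empty nodes may transmit in the first slot. If they collide, none of them remains in phase $0$, and the given node may transmit alone in the second slot. Hence

$$\Pr\{X>x\}\le Ce^{-cx}.\tag{2}$$

Also, $1-\rho$ is within a factor $T_S$ of $\pi(Q_1=0)$, where $Q_1$ here denotes the queue of node 1. Therefore

$$\frac{c}{\pi(Q_1=0)}\le T_{PK}\le\frac{C}{\pi(Q_1=0)}\le\frac{C}{\pi(0)}.\tag{3}$$

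Write $S(x)=\sum_i x_i$. Little's law gives

$$n\lambda E[T]=\frac{E_\pi[\ell\,S(Q)]}{E_\pi[\ell]}+O(1),\tag{4}$$

where both sides may be infinite.

### B. *The Saturated Network*

A *saturated* node always has a packet. For such a node, the queue length just counts arrivals minus departures.

If all nodes are saturated, the phases form a finite Markov chain. The state $(K,\dots,K)$ can be reached from every state and has a self-loop. Let $\lambda^*$ be the long-run number of successes per node and per mini-slot, and put

$$\varepsilon=\lambda^*-\lambda .$$

No rate $\lambda>\lambda^*$ is stable. By the law of large numbers, long queues then have a positive probability of never emptying.

Let $J$ be the vector that indicates which node, if any, succeeds in a slot. Let $\chi$ solve the Poisson equation of the saturated chain,

$$\chi(k)=E\left[\lambda^*\ell\,\mathbf 1-J+\chi(k_1)\mid k_0=k\right],\qquad \chi(K,\dots,K)=0,$$

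and set $Y_t=Q_t+\chi(k_t)$. This process has bounded increments. In every state with no empty node,

$$E[Y_{t+1}-Y_t\mid Z_t]=-\varepsilon\,\ell(Z_t)\,\mathbf 1.\tag{5}$$

In the saturated network at rate $\lambda^*$, the process $Y$ is thus a martingale. Let $\Gamma$ be its long-run covariance matrix per mini-slot. By symmetry its eigenvalues are

$$\sigma_\parallel^2=\Gamma_{11}+(n-1)\Gamma_{12},\qquad \sigma_\perp^2=\Gamma_{11}-\Gamma_{12},$$

along $\mathbf 1$ and orthogonally to it. The arrivals alone contribute $\lambda^*(1-\lambda^*)$ to each, so both are positive.

### C. *The Effect of an Empty Buffer*

In the *$m$-network*, $m$ nodes have ordinary buffers and are called *free*, while the others are saturated. The $n$-network is the real one. The *boundary* $\partial$ is the set of states in which some free node is empty. Let $B_t$ be the number of slots $s<t$ with $Z_s\in\partial$.

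Let $d(z)$ be the one-step drift of $Y$ at rate $\lambda^*$. It vanishes off $\partial$, and it depends only on the phases and on the set of empty nodes.

Consider the $1$-network at rate $\lambda^*$, with free node $i$. Off $\partial$, the $i$th coordinate of $Y$ is a martingale that is bounded below. Its increments are bounded and have variance at least $\lambda^*(1-\lambda^*)$. It therefore reaches $\partial$ almost surely.

The chain observed only on $\partial$ is finite. It has one closed class, because all nodes may collide $K$ times and node $i$ may then empty its buffer. Let $\nu$ be its stationary law, and put $v^i=\sum_z\nu(z)d(z)$. In any $m$-network, define the error

$$\omega(z)=d(z)-\sum_{i\text{ empty in }z}v^i .$$

**Lemma 1.** *Let $\lambda=\lambda^*$.*

*(a) In the $1$-network, $|E\sum_{s<t}\omega(Z_s)|\le C$ from every state and for every $t$. The $i$th coordinate of $v^i$ is positive.*

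*(b) In every $m$-network, $E[B_t]\ge c\sqrt t$ from every boundary state and for every $t\ge1$.*

**Proof:** (a) Solve the Poisson equation for $\omega$ in the finite chain on $\partial$. Extend the solution $\psi$ to the other states by its expected value at the first visit to $\partial$. Then $\psi$ is bounded and its one-step drift is $-\omega$, which proves the first claim.

It follows that $Y_t+\psi(Z_t)-v^iB_t$ is a martingale. If the $i$th coordinate of $v^i$ were not positive, that coordinate of $Y_t+\psi(Z_t)$ would be a supermartingale bounded below. Queue $i$ would then be almost surely bounded. This is impossible: for any given level, a run of collisions takes the queue above that level with a probability bounded below uniformly in the state.

(b) Suppose that node $i$ is initially empty. Let $M_t$ be the $i$th coordinate of the martingale $Y_t-Y_0-\sum_{s<t}d(Z_s)$. Since queues are non-negative and $B_t\ge1$, we have $-M_t\le CB_t$.

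We may assume $E[B_t]\le t/2$. Then $E[M_t^2]\ge ct$, while bounded increments give $E[M_t^4]\le Ct^2$. By Hölder's inequality, $E[M_t^-]=\frac12E|M_t|\ge c\sqrt t$. ∎

By symmetry and Lemma 1(a), there are numbers $h>0$ and $r$ such that

$$v^i=hR^i,\qquad R^i=e_i-r\sum_{j\ne i}e_j .\tag{6}$$

When $(n-1)r>1$, an empty buffer lowers the total backlog, because the other nodes gain more than the empty node gives up. We define

$$\beta=\frac{(n-1)\big((n-1)r-1\big)}{1+r}\cdot\frac{\sigma_\perp^2}{\sigma_\parallel^2}.\tag{7}$$

## III. DRIFT ANALYSIS NEAR THE SATURATION THROUGHPUT

The vectors $R^i$ describe one empty buffer, averaged over the phases. The effects of several empty buffers need not add. This section shows that the resulting error is negligible, in the following sense.

**Averaging Condition $A(m)$:** *In the $m$-network at rate $\lambda^*$, for every $\delta>0$ and all sufficiently large $t$,*

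$$\Big|E\sum_{s<t}\omega(Z_s)\Big|\le\delta\,E[B_t]\quad\text{from every boundary state.}$$

Lemma 1 gives $A(1)$.

### A. *Homogeneous Test Functions*

When a function is applied to an $m$-network, the vectors $Q$, $Y$, $R^i$, $\mathbf 1$ and the matrix $\Gamma$ are restricted to the free coordinates. The norm $|\cdot|$ is Euclidean.

A *test function of degree $p>0$* is a function $g$ that is smooth on an open cone containing $\mathbb R_+^m\setminus\{0\}$ and satisfies $g(ax)=a^pg(x)$ for $a>0$. It is *inward* if $R^i\cdot\nabla g(x)<0$ whenever $x\in\mathbb R_+^m\setminus\{0\}$ and $x_i=0$. It is *outward* if $-g$ is inward. We write

$$\mathcal Lg=\tfrac12\sum_{i,j}\Gamma_{ij}\,\partial_i\partial_jg .$$

**Lemma 2.** *Let $2\le m\le n$ and assume $A(m-1)$. Let $g$ be an inward test function of degree $p$, and let $\eta>0$. There are positive constants $M,\varepsilon_0,c,C$ with the following property. For $0\le\varepsilon\le\varepsilon_0$ and every initial state of the $m$-network, there is an adapted process $G_t$ with*

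$$|G_t-g(Q_t)|\le C(1+|Q_t|)^{p-1},\tag{8}$$

*whose conditional drift, whenever $|Q_t|>M$, is at most*

$$\Phi(Z_t)=\ell(Z_t)\Big[\mathcal Lg(Q_t)-\varepsilon\,\mathbf 1\cdot\nabla g(Q_t)+\eta|Q_t|^{p-2}\Big]-c\,|Q_t|^{p-1}1_\partial(Z_t).\tag{9}$$

**Proof:** We choose first a small $\delta$, then a large integer $L$, then a large $M$. We take $\varepsilon_0=L^{-3}$. The constants in $O(\cdot)$ do not depend on these choices.

Start with $Q_0=x$, where $|x|>M$. If the boundary is not visited before slot $L$, let $\tau=L$. Otherwise let $\tau$ be the time of the first visit plus $L$. For the block of slots before $\tau$, let $\Lambda\ge L$ be its mean length in mini-slots. Let $b=E[B_\tau]$, and let $b_i$ be the mean number of its slots that start with node $i$ empty. The probability that the block visits $\partial$ is at most $b$, and $b\le\sum_ib_i$.

The longest queue cannot empty during the block, so its node may be regarded as saturated. We can therefore apply $A(m-1)$ at the first boundary visit. Changing the rate from $\lambda^*$ to $\lambda$ changes the law of $L$ slots by $O(\varepsilon L)$ in total variation. For large $L$, (5) and (6) give

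$$\Big|E[Y_\tau-Y_0]+\varepsilon\Lambda\mathbf 1-h\sum_ib_iR^i\Big|\le3\delta b.\tag{10}$$

Next, couple the block with $L$ slots of the saturated network at rate $\lambda^*$. The two agree except with probability $b+O(\varepsilon L)$, and all displacements are $O(L)$. The saturated phase chain converges geometrically to equilibrium, so

$$E\big[(Y_\tau-Y_0)(Y_\tau-Y_0)^{\mathsf T}\big]=\Lambda\Gamma+O(1+L^2b).\tag{11}$$

If $b_i>0$, then $x_i\le2L$. For large $M$ this implies $hR^i\cdot\nabla g(Y_0)\le-c_1|x|^{p-1}$, where $c_1>0$ does not depend on $\delta$ or $L$. Choose $\delta$ so that $3\delta|\nabla g(Y_0)|\le\frac12c_1|x|^{p-1}$. Taylor's formula, (10) and (11) then give

$$\begin{aligned}E[g(Y_\tau)-g(Y_0)]\le{}&\Lambda\big[\mathcal Lg-\varepsilon\mathbf 1\cdot\nabla g\big](Y_0)-\tfrac12c_1b|x|^{p-1}\\&+O\big(|x|^{p-2}+L^3|x|^{p-3}+L^2b|x|^{p-2}\big).\end{aligned}$$

Evaluating the bracket at $Q_s$ in each slot $s$ of the block, instead of at $Y_0$, adds an error of the same form. For large $L$ and then large $M$, the first two error terms are at most $\frac12\eta\Lambda|x|^{p-2}$ together, and the third is at most $\frac18c_1b|x|^{p-1}$. Taking $c=c_1/4$, we obtain

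$$E[g(Y_\tau)-g(Y_0)]\le E\sum_{s<\tau}\Phi(Z_s).\tag{12}$$

Now divide time into consecutive blocks. A block that starts with $|Q|>M$ is as above, and any other block is a single slot. At the endpoints of blocks, set $G_t=g(Y_t)$ if $|Q_t|>M/2$, and $G_t=0$ otherwise. Strictly inside a block that ends at time $\tau$, set

$$G_t=E\Big[g(Y_\tau)-\sum_{t\le s<\tau}\Phi(Z_s)\,\Big|\,Z_0,\dots,Z_t\Big].$$

The drift of $G$ equals $\Phi$ strictly inside a block. By (12), it is at most $\Phi$ at the start of a block with $|Q|>M$. Blocks have bounded length, so (8) holds. ∎

For an outward function $g$, we apply Lemma 2 to $-g$ and obtain a lower bound on the drift.

Call a test function *escaping* if it is outward and both $g$ and $\mathcal Lg$ are positive on $\mathbb R_+^m\setminus\{0\}$. For small $\eta$, its process $G$ is a submartingale while $M<|Q|<y$, provided that $\varepsilon y\le c$.

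By (8) there is an $M_1$ such that every value of $G$ on $\{|Q|\ge M_1\}$ exceeds every value on $\{|Q|\le M\}$ by at least one. Optional stopping then gives, from every state with $|Q|\ge M_1$ and for all large $y$ with $\varepsilon y\le c$,

$$\Pr\{|Q|\ge y\text{ occurs before }|Q|\le M\}\ge c\,y^{-p}.\tag{13}$$

The radius $M$ may be taken as large as we wish.

### B. *Several Empty Buffers*

**Lemma 3.** *If $1\le m\le n$ and $(m-1)r<1$, then $A(m)$ holds.*

**Proof:** We use induction on $m$. Let $m\ge2$ and assume $A(m-1)$. For a small $\theta>0$, put

$$g_1(x)=S(x)+\theta|x|.\tag{14}$$

This function is outward because $R^i\cdot\nabla S=1-(m-1)r>0$. Also $\mathcal Lg_1>0$, because $\Gamma$ is positive definite and $m\ge2$. So $g_1$ is escaping. By compactness, so is $g_1^p$ for some $p<1$.

We first bound the number of visits to the ball $\{|Q|\le M\}$ during $t$ slots. From the ball, the level $M_1$ is reached within a bounded number of slots with probability at least $c$. By (13), the level $y$ is then reached before a return to the ball with probability at least $cy^{-p}$.

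Outside the ball, the process associated with $g_1$ is a submartingale with bounded increments. Apply Kolmogorov's inequality to its martingale part. From level $y$, the probability of returning to the ball within $t$ slots is at most $Ct/y^2$. This is at most $1/2$ when $y$ is a large multiple of $\sqrt t$.

Thus, with probability at least $ct^{-p/2}$, a visit to the ball is followed by only a bounded number of further visits within $t$ slots. The mean number of visits is therefore at most $Ct^{p/2}$, uniformly in the initial state.

Now fix $\delta$. Take a horizon $L$ for which the inequality in $A(m-1)$ holds, and take $M>mL$. Start a block of $L$ slots whenever the chain is on $\partial$, outside the ball, and no block is in progress. The longest queue cannot empty during such a block, so $A(m-1)$ applies to it. A slot outside the blocks contributes to $\sum\omega$ only if it lies in the ball. Hence

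$$\Big|E\sum_{s<t}\omega(Z_s)\Big|\le\delta E[B_t]+C(L+t^{p/2}).$$

Since $p<1$, Lemma 1(b) shows that the right side is at most $2\delta E[B_t]$ for large $t$. ∎

In particular, Lemma 2 applies to the real network whenever $(n-2)r<1$.

## IV. STABLE THROUGHPUT AND BOUNDED DELAY

### A. *Accuracy of the Pollaczek-Khinchin Formula*

**Theorem 1.** *Let $K<\infty$, and assume*

$$r>-1,\qquad(n-2)r<1.\tag{15}$$

*For all sufficiently small $\varepsilon>0$, the network is stable and $E[T]\le C/\varepsilon$. Moreover:*

*(a) If $\beta<1$, the network is not stable at $\lambda^*$, and*

$$\lim_{\varepsilon\downarrow0}\varepsilon E[T]=\frac{(1-\beta)\,\sigma_\parallel^2}{2n\lambda^*}.$$

*(b) If $\beta<0$, then $c\le E[T]/T_{PK}\le C$ for small $\varepsilon>0$.*

*(c) If $0<\beta<2$ and $\gamma<\min(\beta,2-\beta)$, then $E[T]/T_{PK}\ge c\,\varepsilon^{-\gamma}$ for small $\varepsilon>0$.*

*(d) If $\beta>1$, the network is stable at $\lambda^*$, and $1-\rho\ge c$ and $T_{PK}\le C$ for small $\varepsilon\ge0$. At $\lambda^*$, we have $E_\pi|Q|^s=\infty$ for every $s>\beta-1$.*

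**Proof:** *Test functions.* Consider the quadratic forms

$$f_u(x)=\big(1-(n-1)u\big)|x|^2+uS(x)^2.$$

On the orthant, $|x|^2\le S^2\le n|x|^2$. So (15) makes $f_u$ positive there, apart from the origin, for all $u$ near $r$. Differentiation gives

$$\mathbf 1\cdot\nabla f_u=2(1+u)S,\qquad R^i\cdot\nabla f_u=2(u-r)S\quad\text{when }x_i=0.$$

Hence $f_u^{p/2}$ is inward for $u$ slightly below $r$, and outward for $u$ slightly above $r$.

Write $f_r(x)=x^{\mathsf T}Fx$. The matrix $F$ has eigenvalue $1+r$ along $\mathbf 1$, and $1-(n-1)r$ orthogonally to it. With $\kappa=(1+r)\sigma_\parallel^2$, definition (7) gives $\operatorname{tr}(F\Gamma)=\kappa(1-\beta)$. Therefore

$$\mathcal Lf_r^{p/2}=\frac p2f_r^{p/2-1}\left[\kappa(1-\beta)+(p-2)\frac{x^{\mathsf T}F\Gamma Fx}{f_r(x)}\right].\tag{16}$$

If $\beta>0$, the quotient in (16) is at least $\kappa$. Indeed, its numerator is at least $(1+r)^2\sigma_\parallel^2S^2/n$, and its denominator is at most $(1+r)S^2/n$.

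Strict signs in (16) persist when $r$ is replaced by a nearby $u$ in $f_r$. This gives three facts:

- **(F1)** If $\beta>0$, $p\le2$ and $p<1+\beta$, some $g=f_u^{p/2}$ is inward and has $\mathcal Lg<0$.
- **(F2)** If $\beta\ge1$, there is an escaping function of every degree $p>1+\beta$.
- **(F3)** If $\beta<1$, there is an escaping function of some degree $p<2$.

*Upper estimates.* For any $p$, apply Lemma 2 to an inward $f_u^{p/2}$. The resulting process is bounded below. Its drift is bounded inside a ball, and outside the ball it is at most

$$C|Q|^{p-2}-c\,\varepsilon|Q|^{p-1}.\tag{17}$$

Take $p=2$ and average over time. For small $\varepsilon>0$ this gives stability and $E_\pi|Q|\le C/\varepsilon$, so $E[T]\le C/\varepsilon$ by (4). Taking $p=3$ gives $E_\pi|Q|^2<\infty$.

Any fixed ball has stationary probability at most $C\pi(0)$, because it leads to the empty state within a bounded number of slots with probability at least $c$. For the function in (F1), the drift outside a ball is at most $-c|Q|^{p-2}$. Averaging over time and using Jensen's inequality, we get

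$$\pi(0)\ge c\,E_\pi(1+|Q|)^{p-2}\ge c\,\varepsilon^{2-p}\qquad(\beta>0,\ p\le2,\ p<1+\beta).\tag{18}$$

If $\beta>1$ we may take $p=2$. The drift outside a ball is then at most $-c$, even for $\varepsilon=0$. Hence the network is stable and $\pi(0)\ge c$ for all small $\varepsilon\ge0$.

*Lower estimate.* Suppose that there is an escaping function of degree $p$, and let $s\ge0$ satisfy $s+2>p$. Start from a fixed state with $|Q|\ge M_1$. Let $\zeta$ be the exit time from $\{M<|Q|<y\}$.

Consider the process associated with an inward $f_u^{(s+2)/2}$. By (13), its mean increase up to time $\zeta$ is at least $cy^{s+2-p}-C$. By (17), this increase is at most $CE\sum_{t<\zeta}|Q_t|^s$. An excursion from the empty state visits our starting state with probability at least $c$. In a stable network, the regeneration formula therefore gives

$$E_\pi|Q|^s\ge c\,\pi(0)\,y^{s+2-p}\qquad(y\text{ large},\ \varepsilon y\le c),\tag{19}$$

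where the left side is $1$ when $s=0$.

*Part (a).* Use (F3) in (19) with $s=0$. At $\varepsilon=0$, letting $y\to\infty$ rules out stability. For $\varepsilon>0$, taking $y=c/\varepsilon$ shows that $\pi(0)\to0$. So the probability of every fixed ball tends to zero.

Start the chain from $\pi$. Apply Lemma 2 to $f_u$ for $u<r$, and to $-f_u$ for $u>r$. Since $E_\pi|Q|^2<\infty$, both processes have long-run mean drift zero. Discard the boundary term in (9). Let $\varepsilon\to0$, and then let $\eta\to0$ and $u\to r$. The two inequalities together give

$$E_\pi\big[\ell\,\big(\kappa(1-\beta)-2(1+r)\varepsilon S(Q)\big)\big]\to0.$$

The stated limit follows from (4).

*Part (b).* Here $(n-1)r<1$. As in Lemma 3, the function $g_1$ of (14) is escaping, and so is $g_1^p$ for some $p<1$. Then (19) with $s=0$ gives $\pi(0)\le C\varepsilon$. Lemma 2 for $-g_1$ gives $c\,\pi(\partial)\le C\varepsilon+C\pi(0)$, so $\pi(\partial)\le C\varepsilon$.

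Conversely, $Y$ has stationary mean drift zero, so (5) gives $\pi(\partial)\ge c\varepsilon$. By symmetry and (3), $T_{PK}$ has order $1/\varepsilon$. By (a), so has $E[T]$.

*Part (c).* By (3), $E[T]/T_{PK}\ge c\,\pi(0)E[T]$. If $\beta<1$, combine (a) with (18), taking $p$ close to $1+\beta$.

If $1\le\beta<2$, use (F2) in (19) with $s=1$ and $y=c/\varepsilon$. This gives $E[T]/T_{PK}\ge c\,\pi(0)^2\varepsilon^{p-3}$ for $p$ arbitrarily close to $1+\beta$. By (18), $\pi(0)\ge c\,\varepsilon^{\delta}$ for every $\delta>0$.

*Part (d).* Stability and $\pi(0)\ge c$ were shown above, and they give the bounds on $1-\rho$ and $T_{PK}$. At $\varepsilon=0$, choose $p$ with $1+\beta<p<s+2$, use (F2), and let $y\to\infty$ in (19). ∎

### B. *Failure of the Bounded Delay Condition*

**Theorem 2.** *Suppose that $K=1$ and $n\ge2$, or that $n=2$ and $K<\infty$. For all $T_S$ and $T_C$ as in Section II and every $\delta\in(0,1)$, there is a non-empty open interval of retransmission factors $q$ with the following properties.*

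*(a) At $\lambda=\lambda^*$, the network is stable, $\rho<1$, and the service time has an exponential tail. Nevertheless $E_\pi|Q|^\delta=\infty$ and $E[T]=\infty$.*

*(b) As $\varepsilon\downarrow0$, the value $T_{PK}$ stays bounded, while*

$$c\,\varepsilon^{-1+\delta}\le E[T]\le C\varepsilon^{-1}.$$

**Proof:** By Theorem 1, (2) and (4), it suffices to find an interval on which (15) holds and $1<\beta<1+\delta$.

Let $n=2$. Appendix II shows that $r\to\infty$ and that $\beta$ tends to $1$ from above as $q\to1$. So every $q$ close enough to $1$ works.

Let $n\ge3$ and $K=1$. Appendix I establishes four facts:

1. The quantities $r$, $\sigma_\parallel$ and $\sigma_\perp$ are continuous in $q$.
2. For every $q$, we have $\sigma_\perp>\sigma_\parallel$.
3. For small $q$, we have $r<1/(n-1)$.
4. As $q\to1$, we have $r\to\infty$.

Let $q_2$ be the smallest $q$ with $r=1/(n-2)$, and let $q_1$ be the largest $q<q_2$ with $r=1/(n-1)$. Then (15) holds on $(q_1,q_2)$. By (7), $\beta=0$ at $q_1$, and $\beta=\sigma_\perp^2/\sigma_\parallel^2>1$ at $q_2$. Continuity gives the required interval. ∎

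Since $T_{PK}\ge1$, Theorem 1 bounds the ratio $E[T]/T_{PK}$ by $C/\varepsilon$ whenever (15) holds. The examples thus come arbitrarily close to the largest possible exponent in that range.

Table 1 evaluates the formulas of Appendix I for $n=10$ and $K=1$. It uses the frame durations of [1], where the payload lasts $164$ mini-slots. Both columns have $0<r<1/8$ and $1<\beta<2$, so both violate the BDC at $\lambda^*$. These are efficient operating points: the maxima of the throughput equation in [1] are about $0.824$ and $0.834$, respectively.

| | Basic | RTS/CTS |
|---|---|---|
| $T_S,\ T_C$ | 180, 175 | 192, 9 |
| $q$ | 0.012 | 0.1 |
| $1/(n\lambda^*)$ | 199.883 | 201.820 |
| $\Delta_{own}$ | 9.614 | 1.674 |
| $\Delta_{tot}$ | −0.1123 | −0.0719 |
| $r$ | 0.1124 | 0.1159 |
| $\sigma_\perp^2/\sigma_\parallel^2$ | 17.80 | 3.256 |
| $\beta$ | 1.68 | 1.13 |
| Payload throughput $164\,n\lambda^*$ | 0.820 | 0.813 |

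Table 1. Two stable networks with infinite mean delay (rounded values)

### C. *Exponential Backoff without a Cut-off*

When $K=\infty$, a node with a long queue can capture the channel. A long queue then forces a long service time at another node, and this restores the criterion.

**Theorem 3.** *Let $K=\infty$. In every stable network, $E[T]<\infty$ if and only if $E[X^2]<\infty$.*

**Proof:** A packet that arrives at a non-empty buffer waits at least for the residual service of the HOL packet, and its arrival does not affect that service. Bernoulli arrivals see time averages, so $E[T]\ge\lambda E[X(X-1)]/2$. This proves necessity.

For sufficiency we first prove a capture property. Suppose that node 1 is saturated and has just succeeded. We claim that, with probability at least $c$ uniformly in the state, all other nodes are non-empty after the next slot and none of them ever succeeds again.

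Fix a large integer $j$. In each of the next $j+1$ slots, let node 1 transmit together with exactly those other non-empty nodes whose phase is below $j$. Let every empty node receive a packet in the first of these slots. This event has probability at least $c$. It leaves node 1 in phase $0$ and all other nodes in phases at least $j$.

Let $H$ be the sum of the transmission probabilities of the other nodes, so that now $H\le nq^j\le q/4$. Let $1/W$ be the transmission probability of node 1. Stop at the first success of another node, leaving $H$ unchanged in that slot. Then $H$ never increases.

If $W=1$, no other node can succeed. The drift of $W$ is at most $H(1-q)/q$, and by the Cauchy-Schwarz inequality the drift of $H$ is at most $-(1-q)H^2/n$.

If $W>1$, another node succeeds with probability at most $H$. The drift of $W$ is at most $(1-q)(H/q-1+H)\le-(1-q)/2$.

It follows that the drift of

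$$\frac{2H}{1-q}\Big(W-1+\frac nq\Big)$$

is at most minus the probability that another node succeeds in the current slot. The probability of any such success is therefore at most $2n^2q^{j-1}/(1-q)$. This is below $1/2$ for large $j$, which proves the claim.

Now take the stationary network. Let $D_i(t)$ be the number of slots from slot $t$ up to and including the next success of node $i$, with $D_i(t)=0$ if that node is empty. Its law does not depend on $i$ or $t$.

Suppose that node 1 has at least $2y+2$ packets at time $0$, and that $D_1(0)\le y$. By the capture property, $D_2(y+1)>y$ with conditional probability at least $c$. Hence

$$\pi(Q_1\ge2y+2)\le(1+1/c)\Pr\{D_1(0)>y\}.$$

A service of length $X$ contributes at most $X(X+1)/2$ to $\sum_tD_1(t)$. So $E[X^2]<\infty$ implies $E[D_1(0)]<\infty$. Summing over $y$ and using (4) completes the proof. ∎

## V. CONCLUSION

With a finite cut-off phase, the offered load and the service time distribution do not control the mean delay of the DCF. When an empty buffer helps the other nodes enough, the network stays stable at its saturation throughput, but its backlog is heavy-tailed. The P-K formula then gives a finite value for an infinite mean delay, under either access mechanism. Without a cut-off, the second moment condition is valid.

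The infinite mean in our examples occurs at the single rate $\lambda^*$, with divergence as that rate is approached from below. We have not shown that such examples exist when both $n\ge3$ and $2\le K<\infty$, although Theorem 1 gives a sufficient condition for them. The range $(n-2)r\ge1$ also remains open.

## APPENDIX I. PARAMETERS FOR CUT-OFF PHASE $K=1$

In both appendices, $\lambda=\lambda^*$.

*Covariance.* The saturated network regenerates in cycles with three independent parts. First, $n$ nodes in phase 1 contend. Then a uniformly chosen winner has $U$ consecutive successes. Finally, there is one collision. The variable $U$ is geometric on $\{1,2,\dots\}$, with mean

$$\bar u=\frac1{1-(1-q)^{n-1}}.$$

Let $P_I$, $P_S$ and $P_C$ be the probabilities of an idle slot, a success and a collision for $n$ nodes in phase 1. Put $w_j=(P_I+T_C^jP_C)/P_S$ for $j=1,2$. The contention time has mean $w_1$ and variance $w_1^2+w_2$. Thus

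$$\frac1{n\lambda}=T_S+\frac{w_1+T_C}{\bar u}.\tag{20}$$

The variance of $n\lambda\cdot(\text{cycle length})-U$ is

$$V=(1-n\lambda T_S)^2\,\bar u(\bar u-1)+(n\lambda)^2(w_1^2+w_2).$$

Split the net input of a cycle into its components along $\mathbf 1$ and orthogonal to it. Dividing their variances by the mean cycle length $\bar u/(n\lambda)$ gives

$$\sigma_\parallel^2=\lambda\Big(1-\lambda+\frac V{\bar u}\Big),\qquad\sigma_\perp^2=\lambda\Big(1-\lambda+\frac{E[U^2]}{\bar u}\Big)=\lambda(2\bar u-\lambda).\tag{21}$$

Since $w_2\le T_Cw_1$, we have $w_1^2+w_2<(w_1+T_C)^2$. By (20), it follows that $V<(1-n\lambda T_S)^2E[U^2]$. Hence $\sigma_\perp>\sigma_\parallel$.

*Empty buffers.* In the $1$-network, call a maximal sequence of consecutive boundary slots a *run*. For any finite $K$, the vector $v^i$ is a positive multiple of the mean change of $Y$ over a run, averaged over the starting states of runs. For $K=1$, every run starts with the other $n-1$ nodes in phase 1. It ends with the slot in which node $i$ receives a packet.

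Let $P'_I$, $P'_S$ and $P'_C$ be the outcome probabilities for $n-1$ nodes in phase 1. Put $\phi=(1-q)^{n-2}$, $z_S=(1-\lambda)^{T_S}$ and $z_C=(1-\lambda)^{T_C}$.

After a success, the run continues with probability $z_S$. The next slot is then a success with probability $\phi$, and a collision otherwise. So the mean numbers of idle, successful and collided slots in a run satisfy

$$N_I:N_S:N_C=P'_I\;:\;\frac{P'_S}{1-\phi z_S}\;:\;P'_C+\frac{(1-\phi)z_SP'_S}{1-\phi z_S}.$$

The run ends with these three kinds of slot with probabilities

$$p_I=\lambda N_I,\qquad p_S=(1-z_S)N_S,\qquad p_C=(1-z_C)N_C.$$

The condition $p_I+p_S+p_C=1$ fixes the scale. The mean length of a run is $\Theta=N_I+T_SN_S+T_CN_C$, and it satisfies $1\le\lambda\Theta\le1+\lambda T_S$.

If node $j$ is in phase 0 and the others are in phase 1, then

$$\chi=\lambda t_0\mathbf 1-(\bar u-1)e_j,\qquad t_0=(\bar u-1)T_S+T_C.$$

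Using (20), the mean changes over a run of the $i$th coordinate of $Y$ and of $S(Y)$ are therefore

$$\begin{aligned}\Delta_{own}&=\lambda\Theta+(\bar u-1)(1-p_I)-\lambda t_0p_C,\\ \Delta_{tot}&=n\lambda\Theta-N_S-p_C\big(1-n\lambda(T_S+w_1)\big).\end{aligned}$$

Lemma 1(a) gives $\Delta_{own}>0$, and (6) gives

$$(n-1)r-1=-\Delta_{tot}/\Delta_{own}.\tag{22}$$

All these expressions are continuous in $q$.

*Limits.* As $q\to0$, (20) shows that $\lambda$ has a positive limit. Runs then have bounded mean length and contain a transmission with probability $O(q)$. So $N_S\to0$ and $p_C\to0$. Since $\Delta_{tot}\ge n-N_S-p_C$, we get $r<1/(n-1)$ for small $q$.

As $q\to1$, we have $\bar u\to1$ and $\lambda=O((1-q)^{n-1})$, so $\Delta_{own}\to1$. Each slot of a run is a success with probability at least $q(1-q)^{n-2}$. Hence $N_S\ge q(1-q)^{n-2}/(\lambda T_S)\to\infty$. The other terms of $\Delta_{tot}$ stay bounded, so $r\to\infty$.

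## APPENDIX II. PARAMETERS FOR TWO NODES

Let $n=2$, fix $K<\infty$, and let $b=K(1-q)\to0$.

In saturation, both nodes transmit in each slot with probability $1-O(b)$. The phase chain is therefore at $(K,K)$ with stationary probability $1-O(b)$. In that state each node succeeds with probability $b+O(b^2)$. It follows that $\lambda T_C=b+O(b^2)$ and $\chi=O(b)$.

From the state $(0,K)$, node 1 climbs through the phases $k=0,\dots,K-1$ in consecutive slots with probability $1-O(b)$. While it is in phase $k$, node 2 succeeds with probability $kb/K+O(b^2)$. Thus the second coordinate of $\chi$ is

$$\chi_2(0,K)=\sum_{k=0}^{K-1}\Big(b-\frac{kb}K\Big)+O(b^2)=\frac{K+1}2\,b+O(b^2).$$

Given the length of a slot, the arrivals at the two nodes are independent. To compute $\Gamma_{12}$, we may therefore replace them by their conditional means. The product of the two coordinates of the increment of $Y$ then has three kinds of contribution per slot:

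1. A collision at $(K,K)$ contributes $b^2+O(b^3)$.
2. Each of the two possible successes at $(K,K)$ contributes $-b\big(\lambda T_S+\chi_2(0,K)\big)+O(b^3)$.
3. All other events contribute $O(b^3)$.

Arrivals and successes each contribute $b+O(b^2)$ to the variance per slot. The mean slot length is $T_C+O(b)$, so

$$T_C\Gamma_{11}=2b+O(b^2),\qquad T_C\Gamma_{12}=-\Big(\frac{2T_S}{T_C}+K\Big)b^2+O(b^3).\tag{23}$$

A run with node 1 empty has mean length $1/\lambda+O(1)$, whatever its starting state. After a bounded mean number of idle slots, node 2 succeeds in every slot of the run. The mean change of $Y$ over a run is thus $1+o(1)$ in the first coordinate, and $-(1+o(1))/(\lambda T_S)$ in the second. Hence

$$r=(1+o(1))\frac{T_C}{bT_S}\to\infty.\tag{24}$$

By (7), (23) and (24), $\beta\to1$. Finally,

$$(1+r)\sigma_\parallel^2(1-\beta)=2(\Gamma_{11}+r\Gamma_{12})=-\frac{2Kb}{T_S}+o(b),$$

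so $\beta>1$ for all $q$ sufficiently close to $1$.
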